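# TwoPool-CU: Exact Unlearning Beyond the Square-Root Law for Nonsmooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

RePASTA-CU certifies unlearning without regularity assumptions, but its stationarity bound for the released model does not vanish, however small the deleted fraction $m/n$ is. For nonsmooth weakly convex losses, the standard remedies, subsampling and private training, give an error of order $(m/n)^{1/2}$ in fixed dimension. We show that combining them improves this exponent. Our method, TwoPool-CU, is exact ($\varepsilon=\delta=0$) for arbitrary losses and adds no release noise. For Lipschitz weakly convex losses in dimension $d\le(\kappa n/m)^{2/3}$, it releases a model with root-mean-square Moreau stationarity $\widetilde O\big(d^{1/3}(m/\kappa n)^{5/9}\big)$, at an expected deletion cost of a fraction $\kappa$ of training. If the subgradients have only a bounded $p$-th moment, $p\ge2$, the exponent is $(5p-5)/(9p-8)$. For every $p$, this exponent is optimal in polylogarithmic dimension among polynomial-query methods that unlearn by preserving their training path.

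## 1 Introduction

An unlearning algorithm receives a trained model and a request to delete $m$ of its $n$ training records. Its output should be distributed like a retrained model, be accurate on the retained data, and cost less than retraining. These goals conflict as $m/n$ grows.

Most guarantees for this trade-off need convexity or smoothness. Newton corrections (Guo et al., 2020; Sekhari et al., 2021) and Descent-to-Delete (Neel et al., 2021) use both. Rewinding (Mu & Klabjan, 2025) removes convexity and keeps smoothness.

RePASTA-CU (Anonymous, 2027) needs neither for its certificate. For weakly convex losses, it proves $O(K^{-1/6})$ stationarity after $K$ deletion steps, before noise is added. The noise covers the largest possible distance between two runs and has no factor $m/n$. Consequently, the bound for the released model does not tend to zero.

> **Open question.** Without smoothness, how accurate can the released model be while deletion remains cheaper than retraining?

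There are two familiar ways to make a training run insensitive to deletion. The learner can read few records, so that a request probably misses them all. It can also average many records and hide each one in noise. Either approach alone gives a square-root dependence on $m/n$.

TwoPool-CU uses both. Occasional noisy gradient snapshots come from a large pool of records. The updates between snapshots use a small pool, with no added noise. The small pool only has to estimate how the gradient has changed since the last snapshot. We show that weak convexity controls this change along the run, even though individual subgradients may jump.

Our results are the following.

- **Exact certification (Theorem 1).** For arbitrary losses, the model and stored state after deletion have exactly the law of retraining.
- **Utility beyond the square root (Theorem 2).** The released model has stationarity $O(\alpha)$, and deletion stays cheap up to $m\approx n\alpha^{\gamma}$, ignoring dimension and logarithmic factors. Here
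$$\gamma=\frac{9p-8}{5p-5}.$$
This is below $2$ for every $p>2$ and equals $9/5$ for bounded subgradients.
- **A matching exponent (Theorem 3).** No polynomial-query learner can keep its training path stable under substantially more deletions.

## 2 Preliminaries

### 2.1 Notation and Certified Unlearning

Let $\Theta\subset\mathbb R^d$ be compact and convex, with initial point $x_0$. A request removes $Z$ from $\mathcal D$, where $|Z|=m<n=|\mathcal D|$, and leaves $\mathcal D'$. An oracle call returns a vector $g(x,z)$ for one record $z$. We write $P$ for the average over $z\in\mathcal D'$, and $F=Pf_z$ for the retained objective. The letter $C$ denotes absolute constants.

**Definition 1 (Certified unlearning).** The pair $(A,U)$ is $(\varepsilon,\delta)$-certified if, for all $\mathcal D$, $Z$ and measurable $\mathcal B$,
$$\Pr[U(A(\mathcal D),\mathcal D,Z)\in\mathcal B]\le e^\varepsilon\Pr[A(\mathcal D')\in\mathcal B]+\delta,$$
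and the same holds with the two outputs exchanged. It is *exact* if $\varepsilon=\delta=0$.

The next assumption is needed only for utility. It does not constrain the deleted records.

**Assumption 1.** We have $F(x_0)-\min_\Theta F\le\Gamma$. There are $p\in[2,\infty]$ and numbers $\rho_z\ge0$ with $P\rho_z\le\rho$ such that, for all $x,u\in\Theta$ and $z\in\mathcal D'$,
$$f_z(u)\ge f_z(x)+\langle g(x,z),u-x\rangle-\tfrac{\rho_z}{2}\|u-x\|^2,\tag{1}$$
$$\big(P\|g(x,z)\|^p\big)^{1/p}\le G.\tag{2}$$
For $p=2$, only the average of (1) over $z$ is required.

The case $p=2$ is the setting of RePASTA-CU with a record-sampling oracle, since its raw-growth condition gives (2) on a bounded domain.

We measure stationarity by $\|\nabla M\|$, where
$$M(x)=\min_{u\in\Theta}\{F(u)+\rho\|u-x\|^2\}.$$
The minimizer $x^+$ is unique, and $\nabla M(x)=2\rho(x-x^+)$ (Davis & Drusvyatskiy, 2019).

### 2.2 Related Work

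The closest framework is that of Ullah et al. (2021), extended by Ullah & Arora (2023). They obtain exact unlearning by coupling subsampled or noisy runs and recomputing when the coupling fails. Their utility theorems are for convex losses. Koloskova et al. (2025) certify arbitrary losses against a different reference distribution.

For weakly convex losses, the stochastic subgradient method reaches stationarity $\alpha$ with $O(\alpha^{-4})$ calls (Davis & Drusvyatskiy, 2019), which is optimal in high dimension (Li & Pan, 2026). A sample of size $\widetilde O(d/\alpha^2)$ approximates $\nabla M$ uniformly (Davis & Drusvyatskiy, 2018). Bassily et al. (2021) and Lei (2023) study private training for this class.

The table compares the resulting guarantees for Lipschitz weakly convex losses. Logarithms, privacy parameters and a constant saving over retraining are suppressed. The three middle rows are routine consequences of the works above.

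| Approach | Stationarity of the released model |
|---|---|
| RePASTA-CU | bound does not vanish |
| One-pass SGD, retrained if a used record is deleted | $(m/n)^{1/4}$ |
| Training on a subsample, retrained likewise | $d^{1/2}(m/n)^{1/2}$ |
| Noisy subgradient method with group privacy | $d^{1/4}(m/n)^{1/2}$ |
| **TwoPool-CU**, for $d\le(n/m)^{2/3}$ | $d^{1/3}(m/n)^{5/9}$ |

Larger exponents are known in private optimization under smoothness (Arora et al., 2023), including by warm starts that are not polynomial in $d$ (Lowy et al., 2024).

We borrow several tools. The anchored update is PASTA (Fazla et al., 2026). The snapshot correction, and bounding its variance by Bregman divergences, come from SVRG (Johnson & Zhang, 2013), whose argument uses smoothness. Averaged linearizations serve as accuracy certificates in the sense of Nemirovski et al. (2010). Our coupling is related to the agreement couplings of Völlering (2016). The lower bound combines tracing (Dwork et al., 2015) with hidden-path constructions (Carmon et al., 2020; Bubeck & Mikulincer, 2020).

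## 3 TwoPool-CU Algorithm

**Algorithm overview.** Training runs $S$ epochs of anchored updates and takes a noisy snapshot every $k$ epochs. Deletion repairs the pools and tests whether the stored snapshots can be kept. If they cannot, it rewinds.

**Procedure.** The public inputs are $\rho,\Gamma,G>0$, the order $p$, and a target $0<\alpha\le G/2$. Put
$$\theta=\frac{p-2}{p-1},\qquad \chi=\frac G\alpha,\qquad S=\Big\lceil\frac{\rho\Gamma+G^2}{\alpha^2}\Big\rceil,\qquad L=\log\Big(dS\big(2+\tfrac\rho\alpha\operatorname{diam}\Theta\big)\Big),$$
with $\theta=1$ for $p=\infty$. Then $\gamma=2-\theta/5$.

Multiply parameters by $\rho/\alpha$ and losses by $\rho/\alpha^2$. In these units $\rho=\alpha=1$, $G=\chi$ and $\Gamma\le S$. The algorithms and Appendices A.1–A.2 use these units. Set
$$k=\lceil(S/d)^{1/5}\rceil,\qquad H_1=\chi^{2-\theta},\qquad H_2=H_1k^{2\theta-2},$$
$$n_1=\lceil dLk^2H_2\rceil,\qquad n_2=\lceil dL\chi^2\rceil,\qquad \eta=\chi^{-2},\qquad N=\lceil\chi^2/c\rceil,$$
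where $c\le1/2$ is a small absolute constant fixed in the proof.

For $y\in\Theta$, let $[y]$ be the projection onto $\Theta$ of the nearest point of $x_0+(\chi\sqrt d)^{-1}\mathbb Z^d$. Then $\|[y]-y\|\le1/(2\chi)$, and $[y]$ takes at most $e^{CdL}$ values. Define
$$g_j(y,z)=\operatorname{clip}_{H_j}g([y],z)\quad(j=1,2),\qquad \operatorname{clip}_Hv=v\min\{1,H/\|v\|\}.$$

**Algorithm 1: Learning algorithm $A$.**

1. Fill pools $\mathcal P_1$ and $\mathcal P_2$ with $n_1$ and $n_2$ independent uniform draws from the dataset. Let $\mu_0$ be the point mass at $x_0$, and let $x_1=x_0$.
2. For $s=1,\dots,S$, put $t=k\lfloor(s-1)/k\rfloor$ and do the following.
   - If $s=t+1$, draw an independent $y_z\sim\mu_t$ for each slot of $\mathcal P_2$, and take the snapshot
   $$V=\frac1{n_2}\sum_{z\in\mathcal P_2}g_2(y_z,z)+\mathcal N(0,I_d/d).$$
   - Start at $y_1=x_s$. For $i=1,\dots,N$, draw $z_i$ uniformly from $\mathcal P_1$ and $y_i'\sim\mu_t$, and set
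   $$v_i=V+g_1(y_i,z_i)-g_2(y_i',z_i),\qquad y_{i+1}=\Pi_\Theta\big((1-2\eta)y_i+2\eta x_s-\eta v_i\big).$$
   - Let $\mu_s$ be uniform on $y_1,\dots,y_N$, and let $x_{s+1}$ be its mean.
3. Release $x_s$ for a uniform $s\in\{1,\dots,S\}$.

The *seed* is the list of all index choices in steps 2–3. Given the seed and $\mathcal P_1$, the iterates are determined by the snapshots $V_1,\dots,V_I$, where $I=\lceil S/k\rceil$.

**Algorithm 2: Unlearning algorithm $U$.**

1. Replace each pool slot holding a deleted record by an independent uniform draw from $\mathcal D'$. Keep the seed.
2. If $\mathcal P_1$ changed, rerun steps 2–3 of $A$ with fresh Gaussian noise and stop.
3. Otherwise, let $\pi_i$ and $\pi_i'$ be the Gaussian densities of $V_i$ given $V_1,\dots,V_{i-1}$, under the old and new $\mathcal P_2$. Write
$$\Lambda_i=\prod_{j\le i}\frac{\pi_j'(V_j)}{\pi_j(V_j)},\qquad \underline\Lambda_i=\min_{0\le j\le i}\Lambda_j,\qquad\Lambda_0=1.$$
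Draw $\upsilon$ uniformly from $(0,1)$. If $\underline\Lambda_I\ge\upsilon$, keep the run and its released model, and stop.
4. Otherwise, rewind to the first $i$ with $\Lambda_i<\upsilon$ and resume training. Draw that snapshot and all later ones from the densities proportional to
$$\big(\Lambda_{i-1}\pi_i'-\underline\Lambda_{i-1}\pi_i\big)_+,\tag{3}$$
evaluated along the new run.

**Implementation details.** We say that $U$ *replays* if it retrains in step 2 or step 4. The stored state contains the pools, seed, iterates, snapshots and snapshot means. The ratio $\pi_i'/\pi_i$ depends on one linear functional, so sampling (3) is a one-dimensional problem. The number of oracle calls in training is
$$T=2SN+n_2I=O\big(S\chi^2(1+dL/k)\big).$$

## 4 Analyses

### 4.1 Certified Unlearning Guarantee

A request meets the small pool with probability at most $n_1m/n$. Its effect on the snapshots accumulates as $\sqrt I$, and causes a replay with probability $O(H_2\sqrt{dI}\,m/n)$. Our choice of $k$ balances the two terms.

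**Theorem 1 (Exact unlearning).** *For every oracle, dataset and fixed deletion set, the model and state produced by $U$ have the same joint law as those of $A(\mathcal D')$. Moreover,*
$$\Pr[U\text{ replays}]\le\frac{10\,n_1m}{n},\qquad n_1=O\Big(dL\,\chi^{2-\theta}(1+S/d)^{2\theta/5}\Big).$$
*The algorithm $U$ makes at most $K=4T$ oracle calls, and at most $22\,Tn_1m/n$ in expectation.*

Because the whole state has the retraining law, the theorem extends by induction to any sequence of requests fixed in advance.

### 4.2 Utility Guarantee

For $p>2$, fixed $d$ and small $\alpha$, the small pool has far fewer than $\chi^2$ records. It therefore cannot estimate even one gradient to the target accuracy.

What it can estimate is a difference of subgradients. Such a difference is bounded through four nonnegative Bregman divergences. Their average is small near an approximately solved proximal problem, and stays small enough for the next $k$ epochs.

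**Theorem 2 (Utility of the released model).** *Under Assumption 1, the model $\widehat x$ released by $U$ satisfies*
$$\mathbb E\|\nabla M(\widehat x)\|^2\le C\alpha^2.$$

Substituting $\chi\asymp\alpha^{-1}$ and $S\asymp\alpha^{-2}$ in Theorem 1 gives the trade-off.

**Corollary 1.** *Fix $\rho,\Gamma,G$, and let $d\le\alpha^{-2}$. TwoPool-CU has root-mean-square stationarity $O(\alpha)$ and expected deletion cost*
$$T\cdot\widetilde O\big(d^{1-2\theta/5}\alpha^{-\gamma}\,m/n\big).$$
*For $p=\infty$ and $d\le(\kappa n/m)^{2/3}$, expected cost $\kappa T$ is achieved with*
$$\alpha=\widetilde O\big(d^{1/3}(m/\kappa n)^{5/9}\big).$$

The saving is measured against an efficient learner. We always have $T=\widetilde O(d\alpha^{-4})$, and $T=O(\alpha^{-4})$ when $d\le\alpha^{-1/3}/L$. In the latter range the released model has rate $O(K^{-1/4})$ in the worst-case deletion budget. This holds for $p=2$, where RePASTA-CU proves $O(K^{-1/6})$ before release noise.

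### 4.3 Optimality of the Exponent

The *path* of a learner lists its distinct query points in order of first use, followed by its output. Suppose an exact method leaves the path unchanged with probability $1-\kappa$. Then the laws of the paths on $\mathcal D$ and $\mathcal D'$ are within total variation $\kappa$. TwoPool-CU, subsampling with retraining, and coupled noisy gradient methods all save work in this way.

**Theorem 3 (Lower bound for stable paths).** *Let $p\in[2,\infty]$, let $\alpha$ be sufficiently small, let $n\ge\alpha^{-2}$, and put $\ell=\log(1/\alpha)$. There is a domain $\Theta$ of dimension at most $C\ell^3$ and diameter at most $1/\alpha$ with the following property.*

*Suppose a learner accesses records only through at most $\exp(\ell^2/C)$ value and gradient queries in $\Theta$. Suppose it attains $\mathbb E\|\nabla M\|^2\le\alpha^2$ on every dataset satisfying Assumption 1 with $\rho=\Gamma=G=1$. Then there are two such datasets $\mathcal D$ and $\mathcal D\setminus Z$, with*
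$$|\mathcal D|=n,\qquad |Z|\le\ell^Cn\alpha^\gamma,$$
*on which the laws of its path are at total variation distance at least $0.9$.*

On this domain, Corollary 1 matches the bound up to logarithmic factors. All proofs are in Appendix A.

## 5 Conclusion

Combining subsampling with noise gives a better deletion exponent for nonsmooth weakly convex losses than the known analyses of either technique. The certificate is exact, and the utility bound applies to the model that is released.

Compared with RePASTA-CU, our method stores more than one checkpoint, adds noise to its snapshots, and saves work in expectation rather than on every request. Exponents above $1/2$ use weak convexity of individual records and a moment above the second. Theorem 3 concerns path-preserving methods, and we leave open whether other polynomial-query certified methods can do better. We report no experiments.

## References

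- Anonymous. RePASTA-CU: Certified unlearning beyond global smoothness and uniform gradient bounds. ICLR submission, 2027.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. NeurIPS, 2021.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- D. Davis, D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590, 2018.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
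- A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
- C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. arXiv:2506.06985, 2025.
- Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. COLT, 2023.
- J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.
- S. Mu, D. Klabjan. Descend or rewind? Stochastic gradient descent unlearning. arXiv:2511.15983, 2025.
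- S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget. NeurIPS, 2021.
- E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
- E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.
- F. Völlering. On maximal agreement couplings. arXiv:1608.01511, 2016.

## A Complete Proofs

### A.1 Proof of Theorem 1

**Exactness.** The repaired slots are independent and uniform on $\mathcal D'$, and independent of the seed. Condition on the old slots, the new slots and the seed. It suffices to show that the final snapshots have their training law under the new slots. This is immediate if $\mathcal P_1$ changed.

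Otherwise, let $\mathsf p_i=\prod_{j\le i}\pi_j$. We show by induction that the first $i$ final snapshots have density $\mathsf p_i\Lambda_i=\prod_{j\le i}\pi_j'$.

The runs that keep their first $i$ snapshots contribute the subdensity $\mathsf p_i\underline\Lambda_i$. By the induction hypothesis, the prefixes after which $V_i$ is redrawn therefore have subdensity
$$\mathsf p_{i-1}\Lambda_{i-1}-\mathsf p_{i-1}\int\pi_i\underline\Lambda_i\,dV_i=\mathsf p_{i-1}\int\pi_i(\Lambda_i-\underline\Lambda_i)\,dV_i.$$
The last integrand equals (3). Hence the normalizing constant of (3) is almost surely positive when it is needed, and it cancels. The redrawn runs contribute $\mathsf p_i(\Lambda_i-\underline\Lambda_i)$, which completes the induction.

**Replay probability.** The small pool changes with probability at most $n_1m/n$. Suppose it does not, and that $j$ slots of $\mathcal P_2$ change. Along the old run,
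$$\log\Lambda_i=\sum_{l\le i}\big(\langle b_l,\xi_l\rangle-\tfrac12\|b_l\|^2\big).$$
Here the $\xi_l$ are independent standard Gaussians, and the $b_l$ are predictable with $\|b_l\|\le2H_2j\sqrt d/n_2$. Put $\beta=2H_2j\sqrt{dI}/n_2$. By $1-x\le-\log x$ and Doob's $L^2$ inequality,
$$\mathbb E(1-\underline\Lambda_I)\le\mathbb E\max_{0\le i\le I}(-\log\Lambda_i)\le2\beta+\beta^2/2.$$
The left side is the conditional replay probability. It is also at most $1$, so it is at most $3\beta$.

Now $\mathbb Ej=n_2m/n$ and $I\le2S/k\le2dk^4$. Thus $3\,\mathbb E\beta\le9dk^2H_2m/n\le9n_1m/n$.

**Cost.** The test uses two calls per changed slot and snapshot. This is at most $2T$, and at most $2Tm/n$ in expectation. A replay uses at most $2T$ calls, including those for the old snapshot means. Both cost bounds follow. ∎

### A.2 Proof of Theorem 2

By Theorem 1 we may analyze $A(\mathcal D')$. We omit the argument $z$ inside averages. Constants $C$ in this subsection do not depend on $c$. Define
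$$B(u,y)=F(u)-F(y)-\langle Pg(y),u-y\rangle+\tfrac12\|u-y\|^2\ge0.$$
Nonnegativity of $B$ shows that $F+\frac12\|\cdot\|^2$ is convex. Together with $\|Pg\|\le\chi$, it also shows that $F$ is $\chi$-Lipschitz, by subdividing segments.

For finite $p$ we have $H_1^{p-1}=\chi^p$ and $H_2^{p-1}=\chi^p/k^2$. Since $\|v-\operatorname{clip}_Hv\|\le\|v\|\mathbf 1\{\|v\|>H\}$, condition (2) gives
$$P\|g([y])-g_1(y)\|\le1,\qquad P\|g([y])-g_2(y)\|\le k^2,\qquad P\|g_1(y)-g_2(y)\|^2\le k^2H_2.\tag{4}$$
For $p=\infty$ all three quantities vanish. We also use $H_2\le H_1\le\min\{\chi^2,k^2H_2\}$.

**Lemma 1 (Good pools).** *Let $P_j$ denote the average over $\mathcal P_j$. With probability at least $1-\chi^{-2}$, the following hold for all $y,y'\in\Theta$ and unit vectors $w$, where $\phi=\langle g_1(y)-g_2(y'),w\rangle$:*

1. $(P-P_1)\phi\le\dfrac{c}{k^2H_2}P\phi^2+\dfrac Cc$;
2. $\|(P-P_2)g_2(y)\|\le C$;
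3. $P_j\|g_j(y)\|^2\le C\chi^2$ *for $j=1,2$.*

*Proof.* If $|\psi|\le1$, then $Pe^\psi\le\exp(P\psi+P\psi^2)$. Markov's inequality gives
$$\Pr\big[P_j\psi>P\psi+P\psi^2+x/n_j\big]\le e^{-x}.$$
Apply this to the functions $-c\phi/(k^2H_2)$, $\langle g_2(y),w\rangle/\chi^2$ and $\|g_j(y)\|^2/H_1^2$. Let $w$ range over a $\chi^{-2}$-net of the unit sphere. Because of rounding, there are at most $e^{CdL}$ such functions, so $x=CdL$ suffices for a union bound.

The pool sizes now give the three claims on the net. Moving to an arbitrary unit $w$ changes $\phi$ by at most $2$, and changes $c\phi^2/(k^2H_2)$ by at most $8c$. A norm is at most twice its supremum over the net. ∎

Condition on good pools until the end of the proof.

**Lemma 2 (Error of the small pool).** *For all $y,y',u\in\Theta$,*
$$\begin{aligned}\big\langle(P-P_1)&(g_1(y)-g_2(y')),\,y-u\big\rangle\le\frac Cc\big(1+\|y-u\|\big)\\&+\frac{4c}{k^2}\Big(B(u,[y])+B(u,[y'])+B(y,[y'])+\|y-u\|\,\|y-y'\|\Big).\end{aligned}$$

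*Proof.* Assume $y\ne u$, and take $w=(y-u)/\|y-u\|$ in Lemma 1. If $p=2$, then $k^2H_2=\chi^2$ and $P\phi^2\le4\chi^2$, which proves the claim.

For $p>2$, let $B_z\ge0$ be the slack in (1), so that $PB_z\le B$. Expanding the definitions gives
$$\begin{aligned}\big\langle g([y],z)&-g([y'],z)+\rho_z([y]-[y']),\,y-u\big\rangle\\&=B_z(u,[y])-B_z(y,[y])-B_z(u,[y'])+B_z(y,[y']).\end{aligned}$$
Let $\Sigma$ be the sum of the four corresponding values of $B$. Taking absolute values, averaging and using (4), we get
$$P|\langle g_2(y)-g_2(y'),w\rangle|\le\frac{\Sigma}{\|y-u\|}+\|y-y'\|+1+2k^2.$$
The quantity inside the absolute value is bounded by $2H_2$. Using (4) again,
$$P\phi^2\le2k^2H_2+4H_2\Big(\frac{\Sigma}{\|y-u\|}+\|y-y'\|+1+2k^2\Big).$$
Insert this in Lemma 1, multiply by $\|y-u\|$, and use $B(y,[y])\le2$. ∎

For $s\ge0$, let $Q_s(u)=F(u)+\|u-x_s\|^2$, and define
$$e_s=Q_s-\min_\Theta Q_s,\qquad \Delta_s=e_s(x_s),\qquad \bar e_s=\mathbb E_{y\sim\mu_s}e_s(y),\qquad B_s(u)=\mathbb E_{y\sim\mu_s}B(u,[y]),$$
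$$a_s=\bar e_s+\sup_{u\in\Theta}\big(B_s(u)-2e_s(u)\big),\qquad \Psi_s=a_s+\Delta_s.$$
The supremum is nonnegative, as one sees at the minimizer of $Q_s$. Since $Q_s$ is $1$-strongly convex,
$$\|u-u'\|^2\le4e_s(u)+4e_s(u'),\qquad \|\nabla M(x_s)\|^2\le8\Delta_s\le4\chi^2.\tag{5}$$
By definition, $F(u)-F(x_s)\le e_s(u)-\Delta_s$. By Jensen's inequality, $e_s(x_{s+1})\le\bar e_s\le a_s$. Hence
$$F(x_{s+1})-F(x_s)\le a_s-\Delta_s,\qquad \|x_{s+1}-x_s\|^2\le4\Psi_s.\tag{6}$$
Finally, $[x_0]=x_0$ gives
$$B_0(u)\le e_0(u)+\chi\|u-x_0\|-\tfrac12\|u-x_0\|^2\le e_0(u)+\chi^2/2.$$
Thus $\Psi_0\le2\chi^2\le2S$.

**Lemma 3 (Reuse of a snapshot).** *Let $t=k\lfloor(s-1)/k\rfloor$ and $Y_s=\sum_{i=t}^s\Psi_i$. For all $u\in\Theta$,*
$$B_t(u)\le C\big(e_s(u)+kY_s\big),\qquad \mathbb E_{y\sim\mu_s,\,y'\sim\mu_t}\|y-y'\|^2\le CkY_s.$$

*Proof.* We have $s-t\le k$. By (5), (6) and Cauchy–Schwarz,
$$\|u-x_t\|^2\le8e_s(u)+8kY_s,\qquad F(u)-F(x_t)\le e_s(u)+Y_s.$$
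The first claim follows from $B_t\le2e_t+a_t$ and
$$e_t(u)=F(u)-F(x_t)+\|u-x_t\|^2+\Delta_t.$$
For the second, average the bound on $\|u-x_t\|^2$ over $\mu_s$, and use $\mathbb E_{\mu_t}\|y'-x_t\|^2\le4\Psi_t$. ∎

**Lemma 4 (One epoch).** *If $c$ is small enough, there are random variables $X_s$ with $\mathbb EX_s\le C/c^3$ such that*
$$a_s\le\tfrac32X_s+Cc\,(\Psi_s+Y_s/k).$$

*Proof.* Let $\bar g_t=\mathbb E_{y'\sim\mu_t}Pg_2(y')$. Let $\omega_i$ be $v_i$ minus its conditional mean just before step $i$, and put $\bar\omega=N^{-1}\sum_i\omega_i$.

By Lemma 1, the snapshot has bias at most $C$ and sampling variance at most $C\chi^2/n_2$. Its Gaussian noise has second moment $1$. Therefore
$$\mathbb E\|V-\bar g_t\|^2\le C,\qquad\mathbb E\|v_i\|^2\le C\chi^2,\qquad\mathbb E\|\bar\omega\|^2\le C.\tag{7}$$
The update satisfies $\|y_{i+1}-x_s\|\le(1-2\eta)\|y_i-x_s\|+\eta\|v_i\|$. By Minkowski's inequality, $\mathbb E\|y_i-x_s\|^2\le C\chi^2$.

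Put $\tilde v_i=v_i+2(y_i-x_s)$, so that $y_{i+1}=\Pi_\Theta(y_i-\eta\tilde v_i)$. Telescoping $\|y_i-u\|^2$ and using $\eta N\ge1/c$ gives, for every $u\in\Theta$,
$$\frac1N\sum_i\langle\tilde v_i,y_i-u\rangle\le c\|u-x_s\|^2+\frac\eta{2N}\sum_i\|\tilde v_i\|^2.\tag{8}$$
The definition of $B$, the rounding bound and (4) give
$$\langle Pg_1(y)+2(y-x_s),\,y-u\rangle\ge e_s(y)-e_s(u)+B(u,[y])-\|y-u\|-2.\tag{9}$$
These two inequalities are linked by the identity
$$Pg_1(y_i)=v_i-\omega_i+(\bar g_t-V)+\mathbb E_{y'\sim\mu_t}(P-P_1)\big(g_1(y_i)-g_2(y')\big).$$

Average (9) over $y=y_i$, and substitute this identity and (8). Let $r^2=\|u-x_s\|^2+\mathbb E_{\mu_s}\|y-u\|^2$, so that $r^2\le8(e_s(u)+\Psi_s)$ by (5). The three error terms contribute as follows.

- The $\omega_i$ contribute at most $W_s+\|\bar\omega\|r$, where $W_s=-N^{-1}\sum_i\langle\omega_i,y_i-x_s\rangle$ has mean zero.
- The snapshot contributes at most $\|V-\bar g_t\|r$.
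- By Lemmas 2 and 3, the small pool contributes at most
$$(C/c)(1+r)+Cc\big(B_s(u)+e_s(u)+Y_s/k\big).$$

Apply $br\le cr^2+b^2/c$ to the terms linear in $r$. For all $u$ simultaneously,
$$\bar e_s-e_s(u)+B_s(u)\le X_s+Cc\big(B_s(u)+e_s(u)+\Psi_s+Y_s/k\big),$$
where
$$X_s=W_s+\frac C{c^3}\Big(1+\|V-\bar g_t\|^2+\|\bar\omega\|^2+\frac\eta N\sum_i\|\tilde v_i\|^2\Big).$$
The moment bounds above give $\mathbb EX_s\le C/c^3$. If $Cc\le1/3$, rearranging yields
$$\tfrac23\big(\bar e_s+B_s(u)-2e_s(u)\big)\le X_s+Cc(\Psi_s+Y_s/k).$$
Take the supremum over $u$. ∎

**Completion of the proof.** Each $\Psi_i$ occurs in at most $k+1$ of the sums $Y_s$. Fix $c$ small enough that summing Lemma 4 gives
$$\sum_{s=1}^Sa_s\le\frac32\sum_{s=1}^SX_s+\frac14\sum_{s=0}^S\Psi_s.$$
Summing (6) gives $\sum_{s=1}^S\Psi_s\le S+2\sum_{s=1}^Sa_s$. Together these imply
$$\sum_{s=1}^S\Psi_s\le2S+\Psi_0+6\sum_{s=1}^SX_s.$$
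The right side has expectation $O(S)$. By (5), $\mathbb E\|\nabla M(\widehat x)\|^2=O(1)$ on good pools. Bad pools contribute at most $\chi^{-2}\cdot4\chi^2$. Undoing the rescaling multiplies the bound by $\alpha^2$. ∎

### A.3 Proof of Theorem 3

The hard objective forces a learner to estimate many independent means, one at each leaf of a tree. Together these estimates reveal which records were present. Apart from $\alpha,n,p,\theta,\gamma$, symbols are local to this subsection. All $o(1)$ terms refer to $\alpha\to0$.

Let $h$ be the largest integer with $\alpha\le h^{-8}2^{-5h/2}$. Put
$$\chi=2^{5h/2},\qquad J=16^h,\qquad r=h^2,\qquad R=C_*2^h,$$
where $C_*$ is a large absolute constant.

**Tree and clock.** Leaves have height $0$. Nodes of heights $1,\dots,h$ have one child, and nodes of heights $h+1,\dots,5h$ have two. There are $J$ leaves. A node $\nu$ has width $w_\nu=2^{\operatorname{height}(\nu)}$.

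The time interval $I_\nu$ consists of the intervals of its children, followed by four phases of length $w_\nu$, called *wait*, *close*, *arm* and *release*. At height $h$ we also add an idle stretch of length $R$ at each end. The root interval is $[0,t_*]$.

A node is *alive* from the start of $I_\nu$ to the end of its parent's release phase. The root is always alive. Summing the lengths shows that a node is alive for time at most $Chw_\nu$, that a leaf is alive for time $12$, and that $t_*\le Ch\chi^2$.

**Domain.** A point consists of $t\in[0,t_*]$ and blocks $y_\nu\in\mathbb R^r$ with $\|y_\nu\|\le w_\nu$. Nodes share a block when they have the same height and the same position under their parent (left, right or only child). Such nodes have non-overlapping lifetimes. There are $O(h)$ blocks, so the dimension is $O(h^3)$. We write $y_0$ for the leaf block.

**Gates.** Let $\phi$ equal $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, with $\phi'(x)\propto(x-\frac14)^4(\frac12-x)^4$ in between. Then $1-\phi\le C\phi'$ wherever $\phi\ge\frac14$.

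Let $c_\nu(t)$, $a_\nu(t)$ and $l_\nu(t)$ be smooth nondecreasing ramps from $0$ to $1$. They rise, respectively, during the close phase of $\nu$, its arm phase, and its parent's release phase. Their $j$-th derivatives are $O(w_\nu^{-j})$. At the root, $l_\nu=0$.

Draw independent $g_\nu\sim\mathcal N(0,I_r/r)$, and call $u_\nu=g_\nu/\|g_\nu\|$ the *key* of $\nu$. Define
$$\beta_\nu=\begin{cases}\phi\big(\langle u_\nu,y_\nu\rangle/w_\nu+2(1-c_\nu+l_\nu)\big),&\nu\text{ internal},\\ 1-c_\nu+c_\nu\,\phi\big(\langle u_\nu,y_0\rangle+2l_\nu\big),&\nu\text{ a leaf}.\end{cases}$$
Each gate equals $1$ before its close phase and after its lifetime.

Let $s_\nu(\tau,t)$ be $0$ when $\tau$ precedes $I_\nu$, be $1$ from the start of the wait phase of $\nu$ onward, and be $a_\nu(t)$ in between. Set
$$\mathcal A(t,y)=2\int_0^t\prod_\nu\big[1-s_\nu(\tau,t)(1-\beta_\nu(t,y))\big]\,d\tau.$$
The jumps of $s_\nu$ in $\tau$ occur at times near which $\beta_\nu\equiv1$. Hence $\mathcal A$ is $C^2$, and its integrand at $\tau=t$ equals $\Pi:=\prod_\nu\beta_\nu$.

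At any time, only $O(h)$ factors are nontrivial. Factor $\nu$ matters on a set of $\tau$ of length $O(hw_\nu)$, and each derivative of it costs $O(1/w_\nu)$. Therefore $\|\nabla\mathcal A\|=O(h^2)$ and $\|\nabla^2\mathcal A\|=O(h^3)$.

**Data.** For each type $z\in\{1,\dots,J\}$ and leaf $\nu$, draw an independent $\eta_{z\nu}\sim\mathcal N(0,I_r/r)$. With $\sigma=1/20$, put
$$\xi_{z\nu}=g_\nu+\sigma\sqrt J\,\eta_{z\nu},\qquad \bar\eta_\nu=J^{-1/2}\sum_z\eta_{z\nu},\qquad \bar\xi_\nu=J^{-1}\sum_z\xi_{z\nu}=g_\nu+\sigma\bar\eta_\nu.$$
Call the draw *regular* if the following hold:

- $\|\xi_{z\nu}\|\le\sqrt J$, $\|g_\nu\|\ge5/6$ and $\|\bar\xi_\nu-u_\nu\|\le1/10$ for all types $z$ and leaves $\nu$;
- the $J\times Jr$ matrix $(\eta_{z\nu})$ has operator norm at most $2\sqrt J$.

Standard Gaussian norm bounds show that the draw is regular with probability $1-o(1)$, because $r\gg\log J$.

For each leaf, take a smooth $\zeta_\nu(t)\in[0,1]$ that equals $1$ while $\nu$ is alive and vanishes at distance at least $R$ from that interval. Choose it with $|\zeta_\nu^{(j)}|\le CR^{-j}$ for $j\le3$. The idle stretches keep the supports from overlapping. Define
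$$N_z(t,y_0)=\sum_{\nu\text{ leaf}}\Big(-\zeta_\nu(t)\langle\xi_{z\nu},y_0\rangle+J\zeta_\nu'(t)^2\|y_0\|^2\Big).$$
For regular draws, $|N_z|$ and $\|\nabla N_z\|$ are $O(\sqrt J)$. In a direction $(b,v)$, the second derivative of $N_z$ is at least $2X^2-CX|b|-Cb^2$, where $X=\sqrt J|\zeta_\nu'|\|v\|$. Thus $N_z$ is $C$-weakly convex.

Let $q=(\sqrt J/\chi)^{2-\theta}$, so that $q/J=\chi^{-\gamma}\ge1/n$. The dataset has $\lceil qn/J\rceil$ copies of each type, which together form a fraction $q'\in[q,2q]$ of it. A record of type $z$ has loss $t-\mathcal A+N_z/q'$. Every other record has loss $t-\mathcal A$. The objective is
$$F=t-\mathcal A+\bar N,\qquad \bar N=J^{-1}\sum_zN_z.$$
For regular draws, the mean weak-convexity modulus is $O(h^3)$ and the range of $F$ is $O(h\chi^2)$. The left side of (2) is $O(h^2+q^{1/p-1}\sqrt J)=O(\chi)$. The same bounds hold on any subset with at least half of the records.

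The rescaling $f(x)\mapsto f(\chi x)/(h^4\chi^2)$ therefore gives Assumption 1 with $\rho=\Gamma=G=1$, on a domain of diameter $O(h\chi)\le1/\alpha$. We continue in the unscaled coordinates.

**Lemma 5 (Stationary points reveal the root key).** *For a regular draw, suppose*
$$\langle\nabla F(x),x'-x\rangle\ge-h^{-3}\|x'-x\|\quad\text{for all }x'\in\Theta.\tag{10}$$
*Then $\langle u_\nu,y_\nu\rangle>w_\nu/4$ at the root $\nu$.*

*Proof.* A leaf is alive for time $12$, so $\|\nabla_{y_0}\mathcal A\|\le24\|\phi'\|_\infty$. Moving $y_0$ to $0$ in (10) then bounds $\sqrt J|\zeta_\nu'|\|y_0\|$ by a constant independent of $C_*$. For large $C_*$, it follows that
$$|\partial_t\bar N|\le C/R+C\sqrt J/R^2\le1/10.$$

If $\langle u_\nu,y_\nu\rangle\le w_\nu/2$, then the feasible direction $v=w_\nu u_\nu-y_\nu$ satisfies $\langle u_\nu,v\rangle\ge\|v\|/4$. We use this direction twice.

- For a live leaf, $\nabla_{y_0}F=-\bar\xi_\nu-b_\nu u_\nu$ with $b_\nu\ge0$. The direction $v$ would violate (10). Hence $\langle u_\nu,y_0\rangle>1/2$, and $\beta_\nu\equiv1$ near $x$.
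- For a live internal node, $\nabla_{y_\nu}F=-b_\nu u_\nu$, where $b_\nu=(\partial\mathcal A/\partial\beta_\nu)\,\phi'/w_\nu\ge0$. If $b_\nu>0$, then $\langle u_\nu,y_\nu\rangle<w_\nu/2$, and (10) gives $b_\nu\le4h^{-3}$.

The ramps $c_\nu$ and $l_\nu$ therefore contribute $O(\sum_\nu b_\nu)=o(1)$ to $\partial_tF$, where the sum is over live internal nodes. The ramps $a_\nu$ contribute a term $E$, and we obtain
$$\big|\partial_tF-(1-2\Pi+E)\big|\le\tfrac1{10}+o(1),\qquad 0\le E\le Ch\sum_\nu(1-\beta_\nu).$$

If $\Pi\le1/4$, then $t>0$ and $\partial_tF\ge1/3$, which contradicts (10). So $\Pi>1/4$.

A node with $\beta_\nu<1$ has completed its wait phase. Integrating over that phase gives $\partial\mathcal A/\partial\beta_\nu\ge2w_\nu\Pi\ge w_\nu/2$. Thus
$$1-\beta_\nu\le C\phi'\le Cb_\nu=O(h^{-3}).$$
It follows that $\Pi=1-o(1)$, $E=o(1)$ and $\partial_tF\le-1/2$. Now (10) forces $t=t_*$. At that time, positivity of the root gate gives the claim. ∎

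Say that a point *hits* $\nu$ if $\langle u_\nu,y_\nu\rangle\ge w_\nu/5$. We project the learner's output onto $\Theta$ before applying this definition.

By Markov's inequality, on a regular draw the output has rescaled stationarity at most $h\alpha\le h^{-7}/\chi$ with probability at least $1-h^{-2}$. In unscaled coordinates, its proximal point then satisfies (10) and lies within distance $1$ of it. By Lemma 5, **the output on $\mathcal D$ hits the root with probability $1-o(1)$.**

**Lemma 6 (Keys stay hidden).** *Fix a chain from a leaf to the root. On the relatively open set of points that hit no node of this chain, $\mathcal A$ is unchanged when all keys on the chain are replaced by zero.*

*Proof.* On this set, the gate of a chain node $\nu$ can depend on its key in only two situations.

In the first, $\nu$ is internal and in its close phase. Then $a_\nu=0$, so its factor is nontrivial only for $\tau$ after the start of its wait phase. For those $\tau$, the factor of its child on the chain is zero.

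In the second, the parent of $\nu$ is in its release phase. The parent's factor is then zero for all $\tau$ from the start of the parent's interval onward. This covers every $\tau$ with $s_\nu>0$.

In both cases the vanishing factor also vanishes when the keys are set to zero. ∎

**Every leaf leaves a trace.** Let $\widehat y_\nu$ be the leaf block of the first point on the path that hits leaf $\nu$. Set it to zero if there is no such point.

Fix a leaf $\nu$. Consider a modified run on $\mathcal D$, with the same random coins, in which the keys on the chain of $\nu$ are set to zero in $\mathcal A$. This run is independent of the keys of the proper ancestors of $\nu$. It is also independent of
$$\omega_\nu=\bar\eta_\nu-\sigma g_\nu,$$
because this Gaussian vector is uncorrelated with every $\xi_{z\nu}$.

Each point of the modified run therefore has probability $e^{-\Omega(r)}$ of hitting a proper ancestor or satisfying $\langle\omega_\nu,y_0\rangle<-\sigma/12$. If the constant $C$ in the query bound is large, a union bound excludes these events for all points and all leaves with probability $1-o(1)$.

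By Lemma 6, the real and modified runs agree up to and including the first point that hits the chain. Such a point exists whenever the real output hits the root. It cannot hit a proper ancestor, so it hits $\nu$, and its leaf block is $\widehat y_\nu$. With probability $1-o(1)$, we conclude that every leaf satisfies
$$\langle\widehat y_\nu,\bar\eta_\nu\rangle=\sigma\langle\widehat y_\nu,g_\nu\rangle+\langle\widehat y_\nu,\omega_\nu\rangle\ge\frac\sigma6-\frac\sigma{12}=\frac\sigma{12}.\tag{11}$$

**Distinguishing the paths.** Define the score $X_z=\sum_{\nu\text{ leaf}}\langle\widehat y_\nu,\eta_{z\nu}\rangle$. By (11) and the operator-norm bound,
$$\frac1J\sum_zX_z\ge\frac{\sigma\sqrt J}{12},\qquad \frac1J\sum_zX_z^2\le4J.$$
By Cauchy–Schwarz, at least a fraction $(\sigma/48)^2$ of the types have $X_z\ge\sigma\sqrt J/24$.

Choose $h$ types independently and uniformly, and let $Z$ contain all their copies. Then
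$$|Z|\le2hn\chi^{-\gamma}\le\ell^Cn\alpha^\gamma.$$
Let $\mathcal E$ be the event that some deleted type has score at least $\sigma\sqrt J/24$. Once the instance and $Z$ are fixed, $\mathcal E$ depends only on the path.

On $\mathcal D$, the event $\mathcal E$ has probability $1-o(1)$. On $\mathcal D\setminus Z$, the path and the keys are independent of the vectors $\eta_{z\nu}$ of the deleted types. Each deleted score is then conditionally a centered Gaussian of variance at most $J/r$. Hence $\mathcal E$ has probability at most $he^{-\Omega(r)}=o(1)$.

Averaging over the draw and $Z$ gives a regular instance and a fixed $Z$ for which the two probabilities differ by $1-o(1)$. This is at least $0.9$ for small $\alpha$. ∎
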